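\documentclass{article}

\usepackage[paper=a4paper,left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Finding Short Paths on Polytopes with Flat Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized shadow vertex algorithm that connects two given vertices of $P=\{x\in\RR^n : Ax\le b\}$, $A\in\RR^{m\times n}$, by a short path of edges. The bounds of Brunsch and R\"oglin and of Dadush and H\"ahnle for this problem are quadratic and linear, respectively, in a flatness parameter~$1/\delta$. We replace~$\delta$ by a parameter $\rho\ge\delta$ that can be arbitrarily much larger. It is small only if some edge is flat at every length scale. Up to logarithmic factors, the expected length of our path is $n^{3/2}/\rho$ if~$P$ is bounded and $n^2/\rho$ otherwise. Both~$1/\delta$ and the range of the slacks enter only through their logarithms.

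For bounded polytopes with integer data we obtain paths of expected length $O(n^{5/3}\Delta^{1/3}\log m\log(n\Delta))$, where~$\Delta$ bounds the sub-determinants of size $n+1$ of $[A\,|\,b]$. The published bounds known to us are at least linear in the sub-determinants. The exponent~$1/3$ is optimal among bounds that are polylogarithmic in~$m$.
\end{abstract}

\section{Introduction}

Let $A=[a_1,\ldots,a_m]^\T\in\RR^{m\times n}$ with $n\ge2$, let $b\in\RR^m$, and let~$x_1$ and~$x_2$ be distinct vertices of $P=\{x\in\RR^n : Ax\le b\}$. The task studied in this paper is to join~$x_1$ and~$x_2$ by few edges of~$P$, spending only polynomial time per edge. Following~\cite{BR13}, we call~$P$ a polytope even if it is unbounded.

Whether a number of edges polynomial in~$m$ and~$n$ always suffices is the subject of the polynomial Hirsch conjecture. In the absence of an answer, one looks for bounds that involve a numerical parameter of the input. Such a bound is the stronger, the weaker the parameter and the milder the dependence on it.

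\paragraph{Related work}
The general upper bounds on the diameter are quasi-polynomial and go back to Kalai and Kleitman~\cite{KK92}; see~\cite{LGY26} for a recent refinement. Computing a shortest path is NP-hard even on simple polytopes~\cite{BS26}. Dyer and Frieze~\cite{DF94} found paths of polynomial length for totally unimodular matrices, and Bonifas et al.~\cite{BDEHN14} bounded the diameter by a polynomial in~$n$ and the largest sub-determinant of an integer matrix~$A$.

Our starting point is the theorem of Brunsch and R\"oglin~\cite{BR13}. Among any~$n$ linearly independent rows of~$A$, consider the angle between one row and the span of the others, and let~$\delta$ be the smallest sine of such an angle. They showed that a shadow vertex algorithm finds a path of expected length $O(mn^2/\delta^2)$. Dadush and H\"ahnle~\cite{DH16} improved this to $O(\frac{n^2}{\delta}\log\frac{n}{\delta})$, and they need the angle condition only for feasible bases. After a change of coordinates, their theorem gives bounds that are nearly linear in the circuit imbalance~\cite{ENV21} or in the largest $n\times n$ sub-determinant~\cite{BGK25} of~$A$.

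Other bounds take the right-hand side into account. Kitahara and Mizuno~\cite{KM13} bounded the number of vertices visited by Dantzig's rule by a function that is nearly linear in the ratio of the largest to the smallest positive slack of any vertex. Narayanan, Shah, and Srivastava~\cite{NSS21} considered bounded polytopes with integer data for which all $n\times n$ sub-determinants of $[A\,|\,b]$ are at most~$\Delta'$ in absolute value. They proved the non-constructive bound
\begin{equation}
\label{eq:NSS}
  O\big(n^2\,\Delta'\|A\|_\infty\cdot\log(m\|A\|_\infty\|b\|_\infty\Delta')\big)\,,
\end{equation}
where $\|\cdot\|_\infty$ denotes the largest absolute value of an entry. Without any assumption, all shadow paths for a given objective can be exponentially long~\cite{BX26}.

\paragraph{Our contribution}
The parameter~$\delta$ is small as soon as one edge meets one neighboring facet at a small angle. We show that it is enough for each edge to have a \emph{single} constraint at a large angle, and that this constraint does not have to touch the edge.

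Let~$e$ be a bounded edge and let $H_i=\{x : a_i^\T x=b_i\}$ be a constraint hyperplane that is not parallel to~$e$. Let~$\varphi_i$ be the angle between~$e$ and~$H_i$, and let $h_i>h_i'\ge0$ be the distances of the two endpoints of~$e$ from~$H_i$. We set
\[
  \rho(e)=\max_i\ \Big(1-\frac{h_i'}{h_i}\Big)\cdot\sin\varphi_i
  \qquad\text{and}\qquad
  \rho=\min_e\rho(e)\,.
\]
Thus every angle is discounted by the relative amount by which the edge approaches the hyperplane. Neighboring facets are not discounted, which implies $\rho\ge\delta$. We also set $\Lambda=1+\lceil\log_2(s_{\max}/s_{\min})\rceil$, where~$s_{\max}$ and~$s_{\min}$ are the largest and the smallest positive distance between a vertex and a hyperplane~$H_i$.

\begin{theorem}
\label{thm:main}
If~$P$ is bounded, then Algorithm~\ref{alg:SV} computes a path from~$x_1$ to~$x_2$ of expected length
\[
  O\Big(n^{3/2}\cdot\min\Big\{\frac{\Lambda}{\rho},\frac1\delta\Big\}\cdot\log m\cdot\log\frac n\delta\Big)\,.
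\]
If~$P$ is unbounded, then the same holds with~$n^2$ in place of~$n^{3/2}$.
\end{theorem}

The algorithm does not need to know any of the parameters. Each edge of the path costs one pivot step if~$P$ is non-degenerate, and two linear programs otherwise.

The point of Theorem~\ref{thm:main} is the first term of the minimum. For rational input, $\Lambda$ and $\log(1/\delta)$ are polynomial in the encoding length. Hence, the path has polynomial length whenever~$1/\rho$ is polynomial. This remains true if there are edges that are exponentially short and exponentially flat at both ends (see Lemma~\ref{lemma:rho}), in which case the bounds of~\cite{BR13,DH16,KM13} are all exponential. The second term alone is better than the bound of Dadush and H\"ahnle for bounded polytopes with $\log m=o(\sqrt n)$. For unbounded polytopes it is worse than their bound by a factor of~$\log m$.

For bounded polytopes, the sub-determinants control a product of three quantities: the length of an edge and the angles at its two ends. Our analysis needs only one of the three to be large, and this yields a cube root. In the following, $\Delta$ denotes the ratio between the largest and the smallest non-zero absolute value of an $(n+1)\times(n+1)$ sub-determinant of $[A\,|\,b]$. For integer data, $\Delta$ is at most the largest of these values.

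\begin{theorem}
\label{thm:cuberoot}
Let~$P$ be bounded. Applied to a suitable projective image of~$P$, which can be found in polynomial time, Algorithm~\ref{alg:SV} yields a path from~$x_1$ to~$x_2$ on~$P$ of expected length
\[
  O\big(n^{5/3}\,\Delta^{1/3}\cdot\log m\cdot\log(n\Delta)\big)\,.
\]
\end{theorem}

For integer data, Laplace expansion along a column of~$A$ gives $\Delta\le(n+1)\Delta'\|A\|_\infty$. Up to logarithmic factors, Theorem~\ref{thm:cuberoot} therefore replaces the factor $\Delta'\|A\|_\infty$ in~\eqref{eq:NSS} by its cube root, and it makes the bound constructive. Expansion along~$b$ gives the following corollary.

\begin{corollary}
\label{cor:integer}
Let~$P$ be bounded, let~$A$ and~$b$ be integral, and let~$\Delta_A$ be the largest absolute value of an $n\times n$ sub-determinant of~$A$. Then one can compute a path from~$x_1$ to~$x_2$ of expected length $O\big(n^2(\Delta_A\|b\|_\infty)^{1/3}\log m\log(n\Delta_A\|b\|_\infty)\big)$.
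\end{corollary}

The exponent cannot be lowered.

\begin{proposition}
\label{prop:lower}
For all integers $n\ge2$ and $K\ge1$ there is a bounded polytope in~$\RR^n$ with integer data, $m\le 2K+n+1$, and $\Delta\le12K^3$ whose diameter is at least $K+1$.
\end{proposition}

These results have limits. Unlike~$\delta$, the parameters~$\rho$ and~$\Delta$ depend on~$b$. Some further information is indispensable for a bound that is sublinear in~$1/\delta$ and polylogarithmic in~$m$, because the regular $m$-gon has diameter $\Theta(1/\delta)$. Neither this example nor Proposition~\ref{prop:lower} rules out smaller exponents at the price of a factor polynomial in~$m$. We also do not know whether Theorem~\ref{thm:cuberoot} extends to unbounded polytopes.

Several ingredients come from earlier work. Passing through a random objective and counting steps by surface measures in the normal fan is the method of Dadush and H\"ahnle~\cite{DH16}, who build on~\cite{BD15}. Kelner and Spielman~\cite{KS06} counted long shadow edges by the perimeter. For randomly perturbed programs, the alternative between a long edge and a large angle is used in~\cite{HLZ23,BH25,BBHK25}. The planar model for the exponent~$1/3$ is the classical bound on the number of vertices of a lattice polygon~\cite{Jar26,And63}. What we add is a way of charging edges to constraints at all length scales at once (Lemma~\ref{lemma:scales}), and the three-factor inequality behind Theorem~\ref{thm:cuberoot} (Lemma~\ref{lemma:projective}).

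\paragraph{Organization of the paper}
Section~\ref{sec:algo} presents the algorithm and Section~\ref{sec:degeneracy} its implementation on degenerate polytopes. Section~\ref{sec:outline} sketches the analysis. Section~\ref{sec:parameters} collects the geometric facts about~$\rho$ and~$\Delta$ and proves Proposition~\ref{prop:lower}. Theorems~\ref{thm:main} and~\ref{thm:cuberoot} are proved in Section~\ref{sec:analysis}, using two Gaussian estimates from Section~\ref{sec:probability}.

\section{The Shadow Vertex Algorithm}
\label{sec:algo}

We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean norm, and~$\ONE$ for the all-ones vector. The \emph{slack} of constraint~$i$ at~$x$ is $s_i(x)=b_i-a_i^\T x$. The set of vertices of~$P$ is~$V$, and by an \emph{edge} we always mean a bounded edge. Since~$P$ has two vertices, $m>n$. For every $v\in V$ we fix a set~$B(v)$ of~$n$ linearly independent constraints that are tight at~$v$, and we set
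\[
  c(v)=\sum_{i\in B(v)}a_i\,.
\]
For every vertex $w\ne v$ there is an $i\in B(v)$ with $s_i(w)>0$.

\subsection{Shadow Vertex Pivot Rule}

We use the description of the rule in the space of objectives. The \emph{normal cone}~$C_v$ of a vertex~$v$ consists of all~$y$ for which~$v$ maximizes $y^\T x$ over~$P$. It is generated by the rows that are tight at~$v$, so it contains~$c(v)$ in its interior. The normal cones have disjoint interiors, and their union is the cone~$\Sigma$ generated by all rows. A facet of~$C_v$ either lies in the boundary of~$\Sigma$ or equals $C_v\cap C_w$ for an edge $[v,w]$. In the second case we call it the \emph{wall} of that edge. The vector $w-v$ is normal to the wall and points from~$C_v$ into~$C_w$.

Given a vertex~$x$ and an objective~$y$ in the interior of~$\Sigma$, the shadow vertex rule follows the maximizer of $(y+t\,c(x))^\T z$ over $z\in P$ while~$t$ decreases from~$\infty$ to~$0$. The ray $\{y+t\,c(x) : t\ge0\}$ stays in the interior of~$\Sigma$. If~$C$ is a face of a normal cone with $\dim C\le n-2$, then $C+\RR\, c(x)$ has measure zero, and so do the hyperplanes spanned by the walls. For almost every~$y$, the ray therefore changes cones only by crossing a wall transversally in its relative interior at some $t>0$. The maximizers then form a path from~$x$ to the unique vertex that is optimal for~$y$, with one edge for each wall that is crossed.

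\subsection{Our Algorithm}

The algorithm walks from~$x_1$ and from~$x_2$ to the optimum of one common random objective. This objective is a positive combination of the columns of a matrix of the following kind.

\begin{definition}
\label{def:frame}
A \emph{frame} for~$P$ is a matrix $U\in\RR^{n\times N}$ with $N\le6n$ whose columns lie in~$\Sigma$ and that satisfies $|a_i^\T x|\le\|U^\T x\|$ for all $i\in[m]$ and $x\in\RR^n$.
\end{definition}

A frame has rank~$n$ because~$A$ has. The vectors $\gamma_i=U^\T(UU^\T)^{-1}a_i$ satisfy
\begin{equation}
\label{eq:gamma}
  U\gamma_i=a_i\qquad\text{and}\qquad\|\gamma_i\|\le1\,,
\end{equation}
since for $x=(UU^\T)^{-1}a_i$ the inequality in the definition reads $\|\gamma_i\|^2\le\|\gamma_i\|$.

Frames can be built from volumetric spanners~\cite{HKM13}. The next lemma and its local search proof are due to Bhaskara, Mahabadi, and Vakilian~\cite{BMV23}. We repeat the argument for completeness.

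\begin{lemma}
\label{lemma:spanner}
Let $z_1,\ldots,z_m$ span~$\RR^r$. With polynomially many arithmetic operations one can find a list~$J$ of~$3r$ indices, possibly with repetitions, such that $(z_i^\T x)^2\le\sum_{j\in J}(z_j^\T x)^2$ for all~$i$ and~$x$.
\end{lemma}

\begin{proof}
Choose~$r$ of the vectors greedily, each as far as possible from the span of the previous ones. Let~$D$ be the absolute value of their determinant, and let~$J$ contain each of them three times. Set $M=\sum_{j\in J}z_jz_j^\T$. If $z_i^\T M^{-1}z_i\le1$ for all~$i$, then the claim follows from the Cauchy--Schwarz inequality. Otherwise we append a violating index, which more than doubles $\det M$. For the enlarged list, the $3r+1$ numbers $z_j^\T M^{-1}z_j$ add up to~$r$. Removing an index with the smallest value multiplies $\det M$ by at least~$2/3$. So each exchange gains a factor of at least~$4/3$.

In the Gram--Schmidt basis of the greedy vectors, the $k$th coordinate of any~$z_i$ is at most that of the $k$th greedy vector in absolute value. By Hadamard's inequality, any~$r$ of the vectors thus have a determinant of absolute value at most $r^{r/2}D$. The Cauchy--Binet formula gives $\det M\le2^{3r}r^rD^2$ for every list of~$3r$ indices. As initially $\det M=3^rD^2$, there are $O(r\log(2r))$ exchanges.
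\end{proof}

For Theorem~\ref{thm:main} we delete zero rows and scale the constraints such that $\|a_i\|=1$. If~$P$ is bounded, then $\Sigma=\RR^n$ and we take the identity matrix as the frame. Otherwise we take $U=[a_j]_{j\in J}$ with~$J$ from Lemma~\ref{lemma:spanner}. The frame for Theorem~\ref{thm:cuberoot} is given in Lemma~\ref{lemma:projective}.

\begin{algorithm}[ht]
\caption{Shadow Vertex Algorithm with a frame $U\in\RR^{n\times N}$}
\label{alg:SV}
\begin{algorithmic}[1]
\STATE Set $L=1+\sqrt{2\ln(4N)}$.
\STATE Draw standard Gaussian vectors $G\in\RR^N$ until $\|G\|_\infty\le L-1$. \label{line:draw}
\STATE Set $\xi=L\ONE+G$ and $y=U\xi$.
\STATE For $k=1,2$, let~$R_k$ be the path of maximizers of $y+t\,c(x_k)$ as~$t$ decreases from~$\infty$ to~$0$.
\STATE Output~$R_1$ followed by the reverse of~$R_2$.
\end{algorithmic}
\end{algorithm}

A draw in Line~\ref{line:draw} is rejected with probability at most $2Ne^{-(L-1)^2/2}=1/2$. The vector~$\xi$ lies in the open cube $(0,2L)^N$. Since~$U$ has rank~$n$, it maps this cube into the interior of~$\Sigma$, and~$y$ has a density. With probability one, $R_1$ and~$R_2$ are therefore paths that end in the same vertex. They may have further vertices in common, in which case the output can be shortened. Our bounds hold without doing so.

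\section{Degeneracy}
\label{sec:degeneracy}

The analysis counts edges of~$P$ and makes no assumption on degeneracy. Only the implementation is affected. If~$P$ is non-degenerate, then every edge of~$R_k$ is one pivot step. If~$P$ is degenerate, then we cannot perturb~$b$ as in~\cite{BR13}, since this may destroy the values of~$\rho$ and~$\Delta$. Instead, at the current vertex~$v$ we compute the least $t\ge0$ with $y+t\,c(x_k)\in C_v$. This is a linear program in~$t$ and the multipliers of the tight rows. If $t=0$, then we stop. Otherwise the optimal face for $y+t\,c(x_k)$ is an edge, and a second linear program, which maximizes~$y$ over this face, gives the next vertex.

For rational input, it suffices to sample~$\xi$ with $O(m)$ bits per coordinate, so that these linear programs have polynomial size. Indeed, with $c=c(x_k)$, the path~$R_k$ is determined by the signs of $y^\T g$ and $(y^\T g)(c^\T g')-(y^\T g')(c^\T g)$, where~$g$ and~$g'$ range over the differences of two vertices. These are $2^{O(m)}$ linear forms in~$\xi$, and~$\xi$ is within distance~$\e$ of a fixed hyperplane with probability at most~$2\e$. Rounding to a large enough multiple of~$m$ bits thus changes a sign with probability at most~$2^{-m}$. In that event we either meet a tie and start again, or we obtain two paths with at most~$2^m$ edges each. The asymptotic bounds are not affected, and from now on~$\xi$ is real.

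\section{Outline of the Analysis}
\label{sec:outline}

We have to bound the expected number of walls crossed by the ray $y+t\,c(x_k)$. The rate at which a wall is crossed at time~$t$ is its surface measure under the distribution of the objective, multiplied by the speed of the ray normal to the wall. All walls pass through the origin. A wall that can still be reached at a late time~$t$ must hence be nearly parallel to the ray, and the normal speed decays like~$1/t$. This is why the time at which the ray enters the cone of~$x_k$, which may be of order~$1/\delta$, contributes only its logarithm.

To bound the total measure of the walls, we attach a vector, its \emph{label}, to every vertex. We regard the labels as a vector field that is constant on each normal cone. The divergence of this field is concentrated on the walls. On the wall of an edge $[v,w]$ it is the difference of the two labels in the direction of the edge, which we call the \emph{gain} of the edge. Integration by parts bounds the total gain in terms of the size of the labels. So the task is to find short labels under which every edge has a large gain.

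Labels can be added, and the gains of different labelings add up. Labeling~$v$ by~$c(v)$ rewards an edge for the angles at its ends. Labeling~$v$ by its position rewards an edge for its length. The sum of these two labelings proves Theorem~\ref{thm:cuberoot}. For Theorem~\ref{thm:main} we use one labeling for each length scale~$\eta$, namely a subgradient of a convex barrier function for the polytope whose constraints are relaxed by~$\eta$. Convexity makes all gains non-negative. The barrier is chosen such that each single constraint at distance about~$\eta$ contributes to the gain, although the label is a combination of rows with total weight only~$n$.

\section{The Parameters \texorpdfstring{$\rho$ and $\Delta$}{rho and Delta}}
\label{sec:parameters}

The parameters~$\delta$, $\rho$, and~$\Lambda$ do not change when the constraints are scaled. If the rows have unit length, then $s_i(v)$ is the distance of~$v$ from~$H_i$, and for an edge $e=[v,w]$ we have
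\begin{equation}
\label{eq:rho}
  \rho(e)=\max_{i\,:\,s_i(v)\ne s_i(w)}\ \frac{(s_i(v)-s_i(w))^2}{\|w-v\|\cdot\max\{s_i(v),s_i(w)\}}\,.
\end{equation}
Adding redundant constraints can only increase~$\rho$, whereas it can only decrease~$\delta$.

\begin{lemma}
\label{lemma:rho}
Let the rows of~$A$ have unit length.
\begin{enumerate}
\item \label{rho:delta} If $[v,w]$ is an edge and $s_i(v)\ne s_i(w)$, then $|s_i(v)-s_i(w)|\ge\delta\|w-v\|$. Moreover, $\rho\ge\delta$.
\item \label{rho:lattice} If all vertices are integral and the system contains the constraints $0\le x\le k\ONE$, then $\rho\ge1/(k\sqrt n)$, whatever the other constraints are.
\item \label{rho:example} For every $\e\in(0,1/4]$ there is a polygon with $\rho\ge1/3$ and $\delta\le\e$. It has Euclidean diameter at least~$1$ and an edge of length~$\sqrt2\e$ that meets both of its neighbors at angles of sine at most~$\e$.
\end{enumerate}
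\end{lemma}

\begin{proof}
The first part of Claim~\ref{rho:delta} is from~\cite{BR13}. There are $n-1$ independent rows orthogonal to $w-v$. The distance of~$a_i$ from their span is $|a_i^\T(w-v)|/\|w-v\|$. It is positive and hence at least~$\delta$. Choosing $i\in B(v)$ with $s_i(w)>0$ in~\eqref{eq:rho} now gives $\rho(e)\ge\delta$.

For Claim~\ref{rho:lattice}, take a coordinate in which~$v$ and~$w$ differ most. The difference is at least~$1$ and at least $\|w-v\|/\sqrt n$, and the slack of the corresponding non-negativity constraint is at most~$k$.

For Claim~\ref{rho:example}, consider the polygon with the vertices
\[
  (0,3\e),\ (\e-\e^2,2\e-\e^2),\ (2\e-\e^2,\e-\e^2),\ (3\e,0),\ (1,0),\ (1,1),\ (0,1)\,.
\]
Its second edge has length~$\sqrt2\e$ and forms angles of sine $\e/\sqrt{1+\e^2}$ with its neighbors. It forms the angle~$\pi/4$ with the vertical axis, and its distance from this axis changes by a factor of at least~$2$. So $\rho(e)\ge1/(2\sqrt2)$ for this edge. Each of the other edges meets a neighboring edge at an angle of sine at least~$1/2$.
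\end{proof}

For the polytopes in Claim~\ref{rho:lattice}, better diameter bounds are known from a different argument~\cite{KO92}. The claim shows that~$\rho$ covers this class together with the polytopes of large~$\delta$.

We turn to~$\Delta$. Let $\bar A=[-A\,|\,b]$ have the rows~$\bar a_i^\T$, so that $s_i(x)=\bar a_i^\T(x,1)$. The rows indexed by~$B(x_1)$ are independent and orthogonal to $(x_1,1)$, and some constraint is not tight at~$x_1$. Hence, $\bar A$ has rank $n+1$ and~$\Delta$ is well defined. For a list~$J$ of indices we write $s_J(x)=(s_j(x))_{j\in J}$.

\begin{lemma}
\label{lemma:projective}
Let~$P$ be bounded and let $N=3(n+1)$. In polynomial time one can compute a bounded polytope $Q=\{x\in\RR^n : A'x\le b'\}$ with~$m$ constraints, a projective bijection from~$P$ to~$Q$ that preserves vertices and edges, and a list~$J$ of~$N$ indices with the following properties. All slacks refer to~$Q$.
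\begin{enumerate}
\item \label{proj:frame} $U=[a_j']_{j\in J}$ is a frame for~$Q$, and $\sum_{j\in J}s_j(x)=1$ for all~$x$.
\item \label{proj:slack} Every positive slack of a vertex is at least $1/(N\Delta)$.
\item \label{proj:edge} If $[v,w]$ is an edge, $s_i(v)=0<s_i(w)$, and $s_j(w)=0<s_j(v)$, then
\[
  s_i(w)\cdot s_j(v)\ \ge\ \frac{\|s_J(v)-s_J(w)\|_1}{N^2\Delta}\,.
\]
\end{enumerate}
\end{lemma}

If we call $\lambda=\|s_J(v)-s_J(w)\|_1$ the length of the edge and $s_i(w)/\lambda$ and $s_j(v)/\lambda$ its two angles, then Claim~\ref{proj:edge} says that the product of these three numbers is at least $1/(N^2\Delta)$.

\begin{proof}
Let $\mathcal K=\{z\in\RR^{n+1} : \bar Az\ge0\}$. As~$P$ is bounded, the only $z\in\mathcal K$ with $z_{n+1}=0$ is $z=0$. If some $z\in\mathcal K$ had $z_{n+1}<0$, then this would imply $z+|z_{n+1}|\cdot(x,1)=0$ for both $x=x_1$ and $x=x_2$, which is impossible. So~$\mathcal K$ is the cone over $P\times\{1\}$.

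Apply Lemma~\ref{lemma:spanner} to the vectors~$\bar a_i$ to obtain~$J$, and let $\ell(z)=\sum_{j\in J}\bar a_j^\T z$. The rows in~$J$ span~$\RR^{n+1}$, so~$\ell$ is positive on $\mathcal K\setminus\{0\}$. Hence, $Q=\{z\in\mathcal K : \ell(z)=1\}$ is another bounded cross-section of~$\mathcal K$, and $x\mapsto(x,1)/\ell(x,1)$ is a bijection from~$P$ to~$Q$ that preserves faces. We parametrize the hyperplane $\ell=1$ as $z=z_0+Ex$ with $x\in\RR^n$, and we set $a_i'=-E^\T\bar a_i$ and $b_i'=\bar a_i^\T z_0$. The slacks of~$Q$ are then the numbers~$\bar a_i^\T z$. Those in~$J$ add up to~$1$, and
\[
  (a_i'^{\,\T} x)^2=(\bar a_i^\T Ex)^2\le\sum_{j\in J}(\bar a_j^\T Ex)^2=\|U^\T x\|^2\,.
\]
This proves Claim~\ref{proj:frame}. In the rest of the proof we regard the vertices of~$Q$ as vectors in~$\RR^{n+1}$.

A vertex~$v$ is orthogonal to~$n$ independent rows of~$\bar A$. The determinant of these rows and one more vector~$\alpha$ is a fixed non-zero multiple of $\alpha^\T v$. So any two positive slacks of~$v$ have a ratio of at most~$\Delta$. One of them is at least~$1/N$ by Claim~\ref{proj:frame}, and Claim~\ref{proj:slack} follows.

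For an edge $[v,w]$ there are $n-1$ rows of~$\bar A$ that form a basis of $\{v,w\}^\perp$. Consider the determinant of these rows and two more vectors~$\alpha$ and~$\beta$, and compare it with $(\alpha^\T v)(\beta^\T w)-(\alpha^\T w)(\beta^\T v)$. Both are non-zero alternating bilinear forms on the two-dimensional space $\RR^{n+1}/\{v,w\}^\perp$, so they are proportional. Consequently, the numbers
\[
  D_{kl}=s_k(v)s_l(w)-s_k(w)s_l(v)\qquad(k,l\in[m])
\]
are, up to sign and a common non-zero factor, sub-determinants of~$\bar A$ of size $n+1$ or zero. Since $|D_{ij}|=s_i(w)s_j(v)\ne0$, we get $|D_{kl}|\le\Delta\, s_i(w)s_j(v)$ for all~$k$ and~$l$. By Claim~\ref{proj:frame}, $\sum_{l\in J}D_{kl}=s_k(v)-s_k(w)$. Therefore,
\[
  \|s_J(v)-s_J(w)\|_1\le\sum_{k\in J}\sum_{l\in J}|D_{kl}|\le N^2\Delta\, s_i(w)s_j(v)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
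Consider the polygon of all points $(p,p')$ with $p'\le K^2$ and $2kp-p'\le k^2$ for $k=-K,\ldots,K$. Its vertices are $(\pm K,K^2)$ and $(k+\frac12,k^2+k)$ for $-K\le k<K$, so its diameter is $K+1$. The three columns of its augmented matrix have entries bounded by~$2K$, $1$, and~$K^2$. Its $3\times3$ sub-determinants are thus at most $12K^3$ in absolute value.

For $n>2$ take the product with the simplex $\{u\in\RR^{n-2} : u\ge0,\ \ONE^\T u\le1\}$, which does not decrease the diameter. A non-zero sub-determinant of size $n+1$ uses $n-2$ or $n-1$ rows of the simplex. In the first case it equals, up to sign, a $3\times3$ sub-determinant of the polygon. In the second case it equals, up to sign, a $2\times2$ sub-determinant of the first two columns, which is at most~$4K$.
\end{proof}

\section{Analysis}
\label{sec:analysis}

Throughout this section $U\in\RR^{n\times N}$ is the frame used by the algorithm and~$G$ is a standard Gaussian vector in~$\RR^N$. Note that $L=O(\sqrt{\log m})$.

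\begin{definition}
A \emph{labeling} is a family $q=(q_v)_{v\in V}$ of vectors in~$\RR^N$. Its \emph{width} is $W(q)=\Ex{\max_{v\in V}|G^\T q_v|}$. For an edge $e=[v,w]$ let $d_e=U^\T(w-v)$. The \emph{gain} of~$e$ is
\[
  g_q(e)=(q_w-q_v)^\T d_e=(Uq_w-Uq_v)^\T(w-v)\,.
\]
\end{definition}

The gain does not depend on the orientation of~$e$ and is linear in~$q$, and the width is a seminorm. The next lemma reduces both theorems to the construction of a labeling.

\begin{lemma}
\label{lemma:crossing}
Let~$q$ be a labeling with $g_q(e)\ge\|d_e\|_1$ for every edge~$e$. Let $T\ge1$ be such that $U\xi+t\,c(x_k)\in C_{x_k}$ for $k=1,2$, all $\xi\in[0,2L]^N$, and all $t\ge T$. Then the expected length of the path computed by Algorithm~\ref{alg:SV} is at most $24\,L\,W(q)\,(1+\ln(nT))$.
\end{lemma}

\begin{proof}
Fix $k\in\{1,2\}$ and let $c=c(x_k)$. Let~$f$ be the function from Theorem~\ref{thm:walls}. It vanishes outside $(0,2L)^N$, and the density of~$\xi$ is at most~$2f$. For $t\ge0$, a vertex~$v$, and an edge $e=[v,w]$ we define
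\[
  D_v(t)=\{\xi\in\RR^N : U\xi+tc\in C_v\}\,,\qquad
  F_e(t)=D_v(t)\cap D_w(t)\,,\qquad
  \mu_e(t)=\int_{F_e(t)}f\,,
\]
where the integral is with respect to $(N-1)$-dimensional measure. Since~$U$ has rank~$n$, the sets~$D_v(t)$ are $N$-dimensional polyhedra with disjoint interiors, and their facets are the preimages of the facets of the cones~$C_v$. The preimage of the boundary of~$\Sigma$ does not meet $(0,2L)^N$. The remaining facets are the sets~$F_e(t)$. The facet~$F_e(t)$ lies in the hyperplane
\begin{equation}
\label{eq:hyperplane}
  d_e^\T\xi+t\,c^\T(w-v)=0\,,
\end{equation}
and its unit normal from~$D_v(t)$ to~$D_w(t)$ is $d_e/\|d_e\|$. Theorem~\ref{thm:walls} and the assumption on~$q$ yield
\begin{equation}
\label{eq:area}
  \sum_e\frac{\|d_e\|_1}{\|d_e\|}\,\mu_e(t)\le\sum_e\frac{g_q(e)}{\|d_e\|}\,\mu_e(t)\le3W(q)\qquad\text{for all } t\ge0\,.
\end{equation}

Up to an event of probability zero, the edge~$e$ belongs to~$R_k$ only if $\xi\in F_e(t)$ for some $t\in[0,T]$. If $c^\T(w-v)=0$, then by~\eqref{eq:hyperplane} this has probability zero. Otherwise the sets~$F_e(t)$ lie in parallel hyperplanes that move with speed $|c^\T(w-v)|/\|d_e\|$, and we can apply Fubini's theorem. In both cases,
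\begin{equation}
\label{eq:probability}
  \mathbf{Pr}[e\in R_k]\le2\int_0^T\frac{|c^\T(w-v)|}{\|d_e\|}\,\mu_e(t)\dd t\,.
\end{equation}

We bound the speed in two ways. As~$c$ is a sum of~$n$ rows, Definition~\ref{def:frame} gives $|c^\T(w-v)|\le n\|d_e\|\le n\|d_e\|_1$. If $\mu_e(t)>0$, then some $\xi\in(0,2L)^N$ satisfies~\eqref{eq:hyperplane}, and hence $t\,|c^\T(w-v)|\le2L\|d_e\|_1$. Summing~\eqref{eq:probability} over all edges and using~\eqref{eq:area}, we see that the expected length of~$R_k$ is at most
\[
  6W(q)\int_0^T\min\Big\{n,\frac{2L}t\Big\}\dd t\le6W(q)\big(1+2L\ln(nT)\big)\le12\,L\,W(q)\,(1+\ln(nT))\,.
\]
Adding the bounds for $k=1$ and $k=2$ completes the proof.
\end{proof}

Our first labeling uses only tight constraints.

\begin{lemma}
\label{lemma:tight}
There is a labeling~$q^0$ with $W(q^0)\le n\sqrt{2\ln(2m)}$ such that every edge $e=[v,w]$ satisfies
\[
  g_{q^0}(e)=\sum_{i\in B(v)}s_i(w)+\sum_{j\in B(w)}s_j(v)\,.
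\]
Each of the two sums has a positive term.
\end{lemma}

\begin{proof}
Let $q_v^0=\sum_{i\in B(v)}\gamma_i$ with~$\gamma_i$ from~\eqref{eq:gamma}. Lemma~\ref{lemma:width} bounds the width. As $Uq_v^0=c(v)$, the gain is $(c(w)-c(v))^\T(w-v)$. Here $a_j^\T(w-v)=s_j(v)$ for $j\in B(w)$ and $-a_i^\T(w-v)=s_i(w)$ for $i\in B(v)$. The last statement holds because $v\ne w$.
\end{proof}

The second labeling has to notice every constraint, tight or not. The gradient of the logarithmic barrier would do so, but its width would carry a factor of~$m$. We use a weighted barrier instead, an idea familiar from interior point methods~\cite{LS14}. The weights come from the theorem of Kiefer and Wolfowitz~\cite{KW60}, which states the following. Let $z_1,\ldots,z_m$ span~$\RR^n$, and let~$\omega$ maximize the determinant of $M=\sum_i\omega_iz_iz_i^\T$ over
\[
  \Omega=\Big\{\omega\in\RR^m : \omega\ge0,\ \textstyle\sum_i\omega_i=n\Big\}\,.
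\]
Then $z_i^\T M^{-1}z_i\le1$ for all~$i$, with equality whenever $\omega_i>0$.

\begin{lemma}
\label{lemma:onescale}
For every $\eta>0$ one can choose weights $\omega(v)\in\Omega$, $v\in V$, such that the vectors
\[
  h_\eta(v)=\sum_{i=1}^m\frac{\omega_i(v)}{s_i(v)+\eta}\,a_i
\]
satisfy, for all $v,w\in V$,
\[
  (h_\eta(w)-h_\eta(v))^\T(w-v)\ge\frac{\tau^2}{2(1+\tau)}\,,\qquad\text{where}\quad\tau=\max_{i\in[m]}\frac{|s_i(w)-s_i(v)|}{s_i(v)+\eta}\,.
\]
\end{lemma}

\begin{proof}
For $v\in V$ let $z_i(v)=a_i/(s_i(v)+\eta)$, let
\[
  \Phi(v)=\max_{\omega\in\Omega}\ \frac12\ln\det\Big(\sum_i\omega_i\,z_i(v)z_i(v)^\T\Big)\,,
\]
and let~$\omega(v)$ be a maximizer. Now fix~$v$ and~$w$, and abbreviate $z_i=z_i(v)$, $\omega=\omega(v)$, and $M=\sum_i\omega_iz_iz_i^\T$.

For $I\subseteq[m]$ with $|I|=n$ let $\pi_I=\det([z_i]_{i\in I})^2\prod_{i\in I}\omega_i/\det M$. By the Cauchy--Binet formula, all positive $\lambda_1,\ldots,\lambda_m$ satisfy
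\[
  \frac{\det\big(\sum_i\lambda_i\omega_iz_iz_i^\T\big)}{\det M}=\sum_I\pi_I\prod_{i\in I}\lambda_i\,.
\]
Setting $\lambda=\ONE$ shows that~$\pi$ is a probability distribution. Differentiating with respect to~$\lambda_i$ at $\lambda=\ONE$ shows that $\sum_{I\ni i}\pi_I=\omega_i\,z_i^\T M^{-1}z_i=\omega_i$. The concavity of the logarithm therefore gives
\begin{equation}
\label{eq:jensen}
  \ln\det\Big(\sum_i\lambda_i\omega_iz_iz_i^\T\Big)\ge\ln\det M+\sum_i\omega_i\ln\lambda_i\,.
\end{equation}

Let $\tau_i=-z_i^\T(w-v)=(s_i(w)-s_i(v))/(s_i(v)+\eta)$. Then $\tau_i>-1$ and $z_i(w)=z_i/(1+\tau_i)$. We use the weights~$\omega$ as a candidate in the definition of~$\Phi(w)$ and apply~\eqref{eq:jensen} with $\lambda_i=(1+\tau_i)^{-2}$. This yields $\Phi(w)\ge\Phi(v)-\sum_i\omega_i\ln(1+\tau_i)$. Since $h_\eta(v)^\T(w-v)=-\sum_i\omega_i\tau_i$, we obtain
\begin{equation}
\label{eq:bregman}
  \Phi(w)-\Phi(v)-h_\eta(v)^\T(w-v)\ge\sum_i\omega_i\big(\tau_i-\ln(1+\tau_i)\big)\ge\frac{\sum_i\omega_i\tau_i^2}{2(1+\tau)}\ge\frac{\tau^2}{2(1+\tau)}\,.
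\end{equation}
The second inequality uses $u-\ln(1+u)=\int_0^u\frac{r}{1+r}\dd r\ge\frac{u^2}{2(1+|u|)}$ for $u>-1$. The third holds because every index~$j$, whether or not it has positive weight, satisfies
\[
  \tau_j^2\le(z_j^\T M^{-1}z_j)\cdot(w-v)^\T M(w-v)\le\sum_i\omega_i\tau_i^2\,.
\]
With the roles of~$v$ and~$w$ exchanged, \eqref{eq:bregman} shows that $\Phi(v)-\Phi(w)+h_\eta(w)^\T(w-v)\ge0$. Adding this inequality to~\eqref{eq:bregman} proves the lemma.
\end{proof}

\begin{lemma}
\label{lemma:scales}
Let the rows of~$A$ have unit length. There is a labeling~$q^1$ with $W(q^1)\le n\Lambda\sqrt{2\ln(2m)}$ such that every edge $e=[v,w]$ satisfies $g_{q^1}(e)\ge\rho(e)\|w-v\|/24$.
\end{lemma}

\begin{proof}
Let $\mathcal S=\{2^ks_{\min} : k=0,\ldots,\Lambda-1\}$. For $\eta\in\mathcal S$ let $\omega^\eta(v)$ be the weights from Lemma~\ref{lemma:onescale}, and set
\[
  q_v^1=\sum_{\eta\in\mathcal S}\sum_{i=1}^m\omega_i^\eta(v)\cdot\frac{\eta}{s_i(v)+\eta}\cdot\gamma_i\,.
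\]
The coefficients of the vectors~$\gamma_i$ are non-negative and add up to at most~$n\Lambda$, so Lemma~\ref{lemma:width} bounds the width. By~\eqref{eq:gamma},
\[
  g_{q^1}(e)=\sum_{\eta\in\mathcal S}\eta\cdot(h_\eta(w)-h_\eta(v))^\T(w-v)\,.
\]
All terms are non-negative by Lemma~\ref{lemma:onescale}, and it suffices to find one large term.

Let~$i$ attain the maximum in~\eqref{eq:rho}. Let $S=\max\{s_i(v),s_i(w)\}$ and $r=|s_i(v)-s_i(w)|/S\le1$. Since $s_{\min}\le S\le s_{\max}$, there is an $\eta\in\mathcal S$ with $S\le\eta<2S$. For this scale $s_i(v)+\eta\le3S$, so the number~$\tau$ in Lemma~\ref{lemma:onescale} is at least~$r/3$. The function $\tau^2/(1+\tau)$ is increasing for $\tau\ge0$. Hence, the term of~$\eta$ is at least
\[
  S\cdot\frac{(r/3)^2}{2(1+r/3)}\ge\frac{Sr^2}{24}=\frac{\rho(e)\,\|w-v\|}{24}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
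Recall that the rows have unit length and that~$U$ is the identity matrix if~$P$ is bounded and consists of~$3n$ rows of~$A$ otherwise. Let $\kappa=\sqrt n$ in the first case and $\kappa=3n$ in the second. Then $\|d_e\|_1\le\kappa\|w-v\|$ for every edge $e=[v,w]$.

By Lemma~\ref{lemma:tight} and Claim~\ref{rho:delta} of Lemma~\ref{lemma:rho}, $g_{q^0}(e)\ge\delta\|w-v\|$. Together with Lemma~\ref{lemma:scales}, this shows that both $\frac\kappa\delta q^0$ and $\frac{24\kappa}\rho q^1$ satisfy the condition of Lemma~\ref{lemma:crossing}. One of them has width at most
\[
  \kappa n\sqrt{2\ln(2m)}\cdot\min\Big\{\frac{24\Lambda}\rho,\frac1\delta\Big\}\,.
\]

It remains to choose~$T$. The columns of~$U$ have unit length, so $\|U\xi\|\le2LN$ for $\xi\in[0,2L]^N$. Write $U\xi=\sum_{i\in B(x_k)}\lambda_ia_i$. Projecting onto the line orthogonal to all rows of~$B(x_k)$ except~$a_i$ gives $\delta|\lambda_i|\le\|U\xi\|$. For $t\ge T=2LN/\delta$, the vector $U\xi+t\,c(x_k)=\sum_{i\in B(x_k)}(\lambda_i+t)a_i$ thus lies in~$C_{x_k}$. Since $\ln(nT)=O(\log(n/\delta))$ and $L=O(\sqrt{\log m})$, the theorem follows from Lemma~\ref{lemma:crossing}.
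\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuberoot}]
We run the algorithm on the polytope~$Q$ with the frame~$U$ from Lemma~\ref{lemma:projective}, without scaling the rows, and map the path back to~$P$. All notation now refers to~$Q$. For every vertex~$v$, the vector~$s_J(v)$ is non-negative with coordinate sum~$1$, and $U^\T(w-v)=s_J(v)-s_J(w)$ for all vertices~$v$ and~$w$. We use the labeling
\[
  q_v=q_v^0-N\cdot s_J(v)\,.
\]
By Lemmas~\ref{lemma:tight} and~\ref{lemma:width}, $W(q)\le n\sqrt{2\ln(2m)}+N\sqrt{2\ln(2N)}=O(n\sqrt{\log m})$.

Let $e=[v,w]$ be an edge, and choose $i\in B(v)$ with $s_i(w)>0$ and $j\in B(w)$ with $s_j(v)>0$. The second part of the labeling contributes $N\|d_e\|^2\ge\|d_e\|_1^2$ to the gain. The inequality of arithmetic and geometric means and Claim~\ref{proj:edge} of Lemma~\ref{lemma:projective} give
\[
  g_q(e)\ge s_i(w)+s_j(v)+\|d_e\|_1^2\ge3\big(s_i(w)\,s_j(v)\,\|d_e\|_1^2\big)^{1/3}\ge\frac{3\,\|d_e\|_1}{(N^2\Delta)^{1/3}}\,.
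\]
So the labeling $(N^2\Delta)^{1/3}q$ satisfies the condition of Lemma~\ref{lemma:crossing}, and its width is $O(n^{5/3}\Delta^{1/3}\sqrt{\log m})$.

Finally, let $w\ne x_k$ be a vertex and let $\xi\in[0,2L]^N$. Then
\[
  (U\xi)^\T(w-x_k)\le\xi^\T s_J(x_k)\le2L
  \qquad\text{and}\qquad
  c(x_k)^\T(w-x_k)=-\sum_{i\in B(x_k)}s_i(w)\le-\frac1{N\Delta}\,,
\]
where the last step uses Claim~\ref{proj:slack} of Lemma~\ref{lemma:projective}. As~$Q$ is bounded, $x_k$ maximizes $U\xi+t\,c(x_k)$ for all $t\ge T=2LN\Delta$. Now $\ln(nT)=O(\log(n\Delta))$, and Lemma~\ref{lemma:crossing} gives the claimed bound.
\end{proof}

Corollary~\ref{cor:integer} is Theorem~\ref{thm:cuberoot} combined with $\Delta\le(n+1)\Delta_A\|b\|_\infty$.

\section{Some Probability Theory}
\label{sec:probability}

We supply the two estimates used above. The first is the standard bound on a maximum of Gaussian variables.

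\begin{lemma}
\label{lemma:width}
Let $z_1,\ldots,z_r\in\RR^N$ have length at most~$1$. If every label~$q_v$ is a linear combination of these vectors whose coefficients have absolute sum at most~$R$, then $W(q)\le R\sqrt{2\ln(2r)}$.
\end{lemma}

\begin{proof}
We have $W(q)\le R\cdot\Ex Z$ for $Z=\max_j|G^\T z_j|$. For $\theta>0$, Jensen's inequality gives
\[
  e^{\theta\Ex Z}\le\sum_{j=1}^r\Ex{e^{\theta G^\T z_j}+e^{-\theta G^\T z_j}}\le2r\,e^{\theta^2/2}\,.
\]
The claim follows with $\theta=\sqrt{2\ln(2r)}$.
\end{proof}

The second is Gaussian integration by parts for a piecewise constant vector field. We multiply the density by a cut-off function, which removes the boundary terms that would arise for unbounded polytopes.

\begin{theorem}
\label{thm:walls}
Let~$\phi$ be the density of $L\ONE+G$ for a standard Gaussian vector $G\in\RR^N$, and let
\[
  f=\chi\cdot\phi\,,\qquad\text{where}\quad\chi(\xi)=\min\big\{1,\max\{0,L-\|\xi-L\ONE\|_\infty\}\big\}\,.
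\]
\begin{enumerate}
\item The function~$f$ vanishes outside $(0,2L)^N$, and the vector~$\xi$ of Algorithm~\ref{alg:SV} has density at most~$2f$.
\item Let $(D_v)_{v\in V}$ be $N$-dimensional polyhedra in~$\RR^N$ with disjoint interiors. Assume that each of their facets either does not meet $(0,2L)^N$ or is a common facet $F=D_v\cap D_w$ of two of them. For a common facet let~$\nu_F$ be the unit normal that points from~$D_v$ to~$D_w$. Then every labeling~$q$ satisfies
\[
  \sum_{F}(q_w-q_v)^\T\nu_F\int_Ff\ \le\ 3W(q)\,,
\]
where the sum contains each common facet once.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim holds because $\chi=0$ outside $(0,2L)^N$, $\chi=1$ on the set of accepted vectors, and a draw is accepted with probability at least~$1/2$.

For the second claim, note that~$f$ is Lipschitz continuous and has compact support. We apply the divergence theorem to the field $f\cdot q_v$ on~$D_v$ and sum over~$v$. Facets that do not meet $(0,2L)^N$ contribute nothing, and every common facet appears twice with opposite normals. Hence,
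\[
  \sum_F(q_w-q_v)^\T\nu_F\int_Ff=-\sum_{v\in V}\int_{D_v}q_v^\T\nabla f\le\int_{\RR^N}\max_{v\in V}|q_v^\T\nabla f|\,.
\]
Almost everywhere, $\nabla f(\xi)=\phi(\xi)\cdot\big(\nabla\chi(\xi)-\chi(\xi)(\xi-L\ONE)\big)$ with $\|\nabla\chi\|\le1$ and $0\le\chi\le1$. The last integral is therefore at most $\max_v\|q_v\|+W(q)$. Finally, $\|q_v\|=\sqrt{\pi/2}\cdot\Ex{|G^\T q_v|}\le2W(q)$ for every~$v$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{And63} G.~E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.}, 106, 1963.

\bibitem{BBHK25} E.~Bach, A.~E. Black, S.~Huiberts, and S.~Kafer. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613.

\bibitem{BH25} E.~Bach and S.~Huiberts. Optimal smoothed analysis of the simplex method. In \emph{Proc. FOCS}, 2025.

\bibitem{BMV23} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175.

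\bibitem{BS26} A.~E. Black and R.~Steiner. Finding short paths on simple polytopes. arXiv:2603.05482.

\bibitem{BX26} A.~E. Black and L.~Xue. Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628.

\bibitem{BGK25} M.~Bludov, D.~Gribanov, M.~Klimenko, A.~Kupavskii, Z.~L\'angi, A.~Rogozin, and V.~Voronov. On the vertices of $\Delta$-modular polyhedra. arXiv:2506.12774.

\bibitem{BD15} N.~Bonifas and D.~Dadush. Short paths on the Voronoi graph and the closest vector problem with preprocessing. In \emph{Proc. SODA}, 2015.

\bibitem{BDEHN14} N.~Bonifas, M.~Di~Summa, F.~Eisenbrand, N.~H\"ahnle, and M.~Niemeier. On sub-determinants and the diameter of polyhedra. \emph{Discrete Comput. Geom.}, 52:102--115, 2014.

\bibitem{BR13} T.~Brunsch and H.~R\"oglin. Finding short paths on polytopes by the shadow vertex algorithm. In \emph{Proc. ICALP}, 2013. arXiv:1304.7235.

\bibitem{DH16} D.~Dadush and N.~H\"ahnle. On the shadow simplex method for curved polyhedra. \emph{Discrete Comput. Geom.}, 56, 2016. arXiv:1412.6705.

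\bibitem{DF94} M.~Dyer and A.~Frieze. Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. \emph{Math. Program.}, 64, 1994.

\bibitem{ENV21} F.~Ekbatani, B.~Natura, and L.~A. V\'egh. Circuit imbalance measures and linear programming. arXiv:2108.03616.

\bibitem{HKM13} E.~Hazan, Z.~Karnin, and R.~Meka. Volumetric spanners: An efficient exploration basis for learning. arXiv:1312.6214.

\bibitem{HLZ23} S.~Huiberts, Y.~T. Lee, and X.~Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. In \emph{Proc. STOC}, 2023.

\bibitem{Jar26} V.~Jarn\'{\i}k. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.}, 24, 1926.

\bibitem{KK92} G.~Kalai and D.~J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. \emph{Bull. Amer. Math. Soc.}, 26:315--316, 1992.

\bibitem{KS06} J.~A. Kelner and D.~A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In \emph{Proc. STOC}, 2006.

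\bibitem{KW60} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12, 1960.

\bibitem{KM13} T.~Kitahara and S.~Mizuno. A bound for the number of different basic solutions generated by the simplex method. \emph{Math. Program.}, 137, 2013. arXiv:1101.3820.

\bibitem{KO92} P.~Kleinschmidt and S.~Onn. On the diameter of convex polytopes. \emph{Discrete Math.}, 102:75--77, 1992.

\bibitem{LS14} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In \emph{Proc. FOCS}, 2014.

\bibitem{LGY26} T.~Liu, D.~Ge, and Y.~Ye. A curved-path refinement of the Kalai--Kleitman diameter bound. arXiv:2609.33434.

\bibitem{NSS21} H.~Narayanan, R.~Shah, and N.~Srivastava. A spectral approach to polytope diameter. arXiv:2101.12198.

\end{thebibliography}

\end{document}
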